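# A short proof of almost sure convergence for stochastic approximation with Nesterov momentum

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang (2024) studied the projected stochastic subgradient method with Nesterov momentum on nonsmooth convex problems. The main theorem there says that bounded iterates converge almost surely to a minimizer, for every momentum sequence bounded away from one. Its proof rests on infinite matrix products and a chain of supermartingale lemmas with delay. We prove the theorem without either. The usual one-step inequality of the subgradient method is evaluated at two points, and the sum of the two results is an ordinary Robbins–Siegmund inequality. The same inequality covers the proximal Robbins–Monro method and a composite method. When a minimizer exists and the subgradients grow at most linearly, it also shows that the iterates are bounded.

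## 1 Introduction

Stochastic approximation (Robbins and Monro, 1951) is often run with the extrapolation step of Nesterov (1983). Without extrapolation, almost sure convergence on convex problems follows quickly from the theorem of Robbins and Siegmund (1971). This paper shows that extrapolation adds only a few lines to that argument, even with constraints, a nonsmooth objective and an irregular momentum sequence.

### 1.1 Stochastic approximation

Let $C\subset\mathbb R^n$ be nonempty, closed and convex, and consider the convex problem
$$\min_{x\in C} f(x)=\mathbb E[F(x,\xi)].$$
Each iteration draws a sample $\xi$ and takes a subgradient or proximal step on $F(\cdot,\xi)$. The squared distance to a minimizer is then a supermartingale up to summable errors. Bertsekas (2011) and Combettes and Pesquet (2015) show how convergence of the iterates follows. We use the standard one-step estimates and the closing argument of that theory.

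### 1.2 Stochastic approximation with momentum

With momentum, the step that produces $v_{k+1}$ starts from
$$x_{k+1}=v_k+\theta_k(v_k-v_{k-1}). \tag{1}$$
The squared distance to a minimizer now satisfies a second-order inequality with a negative coefficient. Zhang (2024) works directly with this inequality. The main result, the first theorem in Section 3.2 of that paper, is reached through five propositions and four delayed supermartingale lemmas. Further lemmas handle constant momentum and the proximal methods. We know of no other proof in this generality.

Related results are known for smooth unconstrained problems. Liu and Yuan (2022) prove almost sure convergence with constant momentum. Sebbouh, Gower and Defazio (2021) treat the heavy ball method with a particular schedule, and Vidyasagar (2025) allows slowly varying parameters. For nonsmooth constrained problems, Tao et al. (2020) and Deng and Gao (2021) prove rates in expectation.

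The ingredients of our proof come from this literature.

- The weights $s_k$ below are those of Attouch and Cabot (2018) for deterministic inertial methods. They also appear in Zhang's matrix products, where they are applied to squared distances.
- The auxiliary point $w_k$ and the matching test point are standard in the analysis of accelerated methods (Beck and Teboulle, 2009; Attouch and Cabot, 2018). For constant momentum, $w_k$ is used by Ghadimi, Feyzmahdavian and Johansson (2015) and by Yang, Lin and Li (2016).
- Deng and Gao (2021) and Liu and Yuan (2022) add the squared increment to a Lyapunov function of $w_k$. Their constant-momentum arguments are the closest to ours.

### 1.3 Contributions

- **A proof without delay.** We combine these ingredients into one first-order inequality for a sum of two squares (Lemma 2). The main theorem (Theorem 6) follows from it by the classical argument. The proof needs no matrix products, no coupled recursions and no monotonicity of the parameters.
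- **One argument for three methods.** The algorithm enters only through a one-step inequality, so the proximal methods need no further convergence lemmas.
- **Boundedness for variable momentum.** Zhang drops the bounded-iterate assumption for constant momentum and bounded subgradients. Theorem 7 does so for variable momentum and subgradients of linear growth.

Section 2 contains the convergence lemma, and Section 3 deduces the main theorem. Sections 4 and 5 treat the proximal and composite methods. Section 6 gives examples that clarify the hypotheses.

## 2 A supermartingale convergence lemma without delay

In this section $f:\mathbb R^n\to\mathbb R$ is any convex function. The step sizes and momentum parameters are deterministic and satisfy
$$\alpha_k\ge0,\qquad \sum_k\alpha_k=\infty,\qquad \sum_k\alpha_k^2<\infty,\qquad 0\le\theta_k\le d<1. \tag{2}$$
The sequence $(v_k)_{k\ge0}$ is adapted to a filtration $(\mathcal F_k)$, with $v_k\in C$ for $k\ge2$, and $x_{k+1}$ is given by (1). All estimates below are for $k\ge2$. Write
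$$\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal F_k],\qquad u_k=v_k-v_{k-1},\qquad \ell(x)=\min\{\|p\|:p\in\partial f(x)\}.$$
Since $f$ is finite and convex, $\ell$ is lower semicontinuous and bounded on bounded sets.

We assume that there are finite $\mathcal F_k$-measurable variables $\sigma_k\ge0$ such that, for every $\mathcal F_k$-measurable point $y\in C$,
$$\mathbb E_k\|v_{k+1}-y\|^2\le\|x_{k+1}-y\|^2-2\alpha_k\big(f(x_{k+1})-f(y)\big)+\alpha_k^2\sigma_k^2. \tag{3}$$
This is the usual estimate for a single step from $x_{k+1}$. We verify it for each algorithm in Sections 3–5.

The only convergence theorem we quote is the following.

**Proposition 1** (Robbins and Siegmund, 1971, Theorem 1). *Let $V_k,a_k,\beta_k,\eta_k$ be finite, nonnegative and $\mathcal F_k$-measurable, with*
$$\mathbb E_kV_{k+1}\le(1+a_k)V_k+\beta_k-\eta_k.$$
*Then, almost surely on the event $\{\sum a_k<\infty,\ \sum\beta_k<\infty\}$, $V_k$ has a finite limit and $\sum\eta_k<\infty$.*

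### 2.1 A change of variables for the second-order recursion

Define
$$s_k=1+\theta_{k+1}+\theta_{k+1}\theta_{k+2}+\cdots,\qquad w_{k+1}=v_k+s_ku_{k+1}.$$
Then $1\le s_k\le(1-d)^{-1}$ and $s_{k-1}=1+\theta_ks_k$. The weights are deterministic, so $w_k$ is $\mathcal F_k$-measurable. Since $w_k=v_k+(s_{k-1}-1)u_k=v_k+s_k\theta_ku_k$, we have
$$w_k=v_k+s_k(x_{k+1}-v_k),\qquad w_{k+1}=v_k+s_k(v_{k+1}-v_k). \tag{4}$$
Thus the dilation with centre $v_k$ and ratio $s_k$ carries the step $x_{k+1}\to v_{k+1}$ to the step $w_k\to w_{k+1}$. In the new variables, each step begins where the previous one ended. This is what removes the delay.

### 2.2 The convergence lemma

**Lemma 2.** *Fix $z\in C$ and let $V_k=\|w_k-z\|^2+\|u_k\|^2$. There are $\delta,K>0$, depending only on $d$, such that*
$$\mathbb E_kV_{k+1}\le V_k-2\alpha_ks_k\big(f(v_k)-f(z)\big)-\delta\|u_k\|^2+K\alpha_k^2\big(\ell(v_k)^2+\sigma_k^2\big). \tag{5}$$

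*Proof.* Put $e_k=2\alpha_k\ell(v_k)\|u_k\|+\alpha_k^2\sigma_k^2$. Since $f(x_{k+1})\ge f(v_k)-\ell(v_k)\|u_k\|$, inequality (3) gives
$$\mathbb E_k\|v_{k+1}-y\|^2\le\|x_{k+1}-y\|^2-2\alpha_k\big(f(v_k)-f(y)\big)+e_k. \tag{6}$$

First take $y=v_k$. Then
$$\mathbb E_k\|u_{k+1}\|^2\le d^2\|u_k\|^2+e_k. \tag{7}$$

Next take $y=v_k+(z-v_k)/s_k$, which lies in $C$ because $s_k\ge1$. By (4),
$$s_k(v_{k+1}-y)=w_{k+1}-z,\qquad s_k(x_{k+1}-y)=w_k-z.$$
By convexity, $s_k(f(v_k)-f(y))\ge f(v_k)-f(z)$. Multiplying (6) by $s_k^2$ therefore gives
$$\mathbb E_k\|w_{k+1}-z\|^2\le\|w_k-z\|^2-2\alpha_ks_k\big(f(v_k)-f(z)\big)+s_k^2e_k. \tag{8}$$

Let $\delta=(1-d^2)/2$, $b=1+(1-d)^{-2}$ and $K=b^2/\delta$. Young's inequality gives
$$(1+s_k^2)e_k\le be_k\le\delta\|u_k\|^2+K\alpha_k^2\big(\ell(v_k)^2+\sigma_k^2\big).$$
Adding (7) and (8) now yields (5). ∎

**Lemma 3.** *Almost surely on the event that $(v_k)$ and $(\sigma_k)$ are bounded, $v_k$ and $x_k$ converge to the same minimizer of $f$ on $C$.*

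*Proof.* It suffices to treat each nonempty event
$$A_R=\{\sup_k\|v_k\|<R,\ \sup_k\sigma_k<\infty\},\qquad R\in\mathbb N.$$
Let $m$ be the minimum of $f$ on the compact set $\{x\in C:\|x\|\le R\}$, and let $S$ be the subset where it is attained.

Fix $z\in S$. Apply Proposition 1 to (5) with $a_k=0$ and
$$\eta_k=2\alpha_ks_k(f(v_k)-m)^++\delta\|u_k\|^2,$$
$$\beta_k=2\alpha_ks_k(f(v_k)-m)^-+K\alpha_k^2\big(\ell(v_k)^2+\sigma_k^2\big).$$
On $A_R$ we have $f(v_k)\ge m$, and hence $\sum\beta_k<\infty$. So, almost surely on $A_R$, $V_k$ converges and $\sum\eta_k<\infty$. The latter gives $u_k\to0$ and, because $\sum\alpha_k=\infty$, also $\liminf f(v_k)=m$. Since $w_k-v_k=s_k\theta_ku_k\to0$, the distance $\|v_k-z\|$ converges.

Outside one null set, these conclusions hold for all $z$ in a countable dense subset of $S$. By the triangle inequality, $\|v_k-z\|$ then converges for every $z\in S$. The bounded sequence $(v_k)$ has a cluster point $x^*\in S$, because $\liminf f(v_k)=m$. Taking $z=x^*$ gives $v_k\to x^*$, and so $x_{k+1}=v_k+\theta_ku_k\to x^*$.

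Finally, $\|x^*\|<R$. Thus $x^*$ is a local minimizer of $f$ on $C$, and by convexity a global one. ∎

The next lemma is not needed for the main theorem.

**Lemma 4.** *Suppose that $f$ has a minimizer on $C$ and that $\ell(v_k)+\sigma_k\le B(1+\|v_k\|+\|x_{k+1}\|)$ for a constant $B$. Then $(v_k)$ and $(\sigma_k)$ are almost surely bounded.*

*Proof.* Take $z$ in Lemma 2 to be a minimizer. We have
$$\|v_k\|\le\|z\|+\|w_k-z\|+\frac{\|u_k\|}{1-d},\qquad \|x_{k+1}\|\le\|v_k\|+\|u_k\|.$$
Hence $\|v_k\|^2+\ell(v_k)^2+\sigma_k^2\le B'(1+V_k)$ for a constant $B'$. By (5), Proposition 1 applies with $a_k=\beta_k=KB'\alpha_k^2$ and $\eta_k=0$. So $(V_k)$ is almost surely bounded, and the claim follows. ∎

## 3 Application to the stochastic subgradient method with Nesterov momentum

Let $\Pi_C$ denote the projection onto $C$.

> **Algorithm 1 (ssgd).** Choose $v_0,v_1\in\mathbb R^n$. For $k=1,2,\dots$, form $x_{k+1}$ by (1), draw $\xi_{k+1}$, and set
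> $$v_{k+1}=\Pi_C\big(x_{k+1}-\alpha_kg(x_{k+1},\xi_{k+1})\big).$$

**Assumption 1.**

(a) $F(\cdot,\xi):\mathbb R^n\to\mathbb R$ is convex for almost every $\xi$, and $F(x,\cdot)$ is integrable for every $x$.

(b) The subgradient $g(x,\xi)\in\partial_xF(x,\xi)$ is jointly measurable, and the $\xi_k$ are independent copies of $\xi$.

(c) The parameters satisfy (2).

Let $\mathcal F_k$ be generated by $\xi_2,\dots,\xi_k$, and put $\sigma(x)=(\mathbb E\|g(x,\xi)\|^2)^{1/2}$.

### 3.1 The one-step lemma

**Lemma 5.** *Under Assumption 1, Algorithm 1 satisfies (3) with $\sigma_k=\sigma(x_{k+1})$, provided this is finite.*

*Proof.* Write $x,\xi,\alpha$ for $x_{k+1},\xi_{k+1},\alpha_k$. For $y\in C$, nonexpansiveness of $\Pi_C$ gives $\|v_{k+1}-y\|\le\|x-y-\alpha g(x,\xi)\|$. Square this and use the subgradient inequality:
$$\|v_{k+1}-y\|^2\le\|x-y\|^2-2\alpha\big(F(x,\xi)-F(y,\xi)\big)+\alpha^2\|g(x,\xi)\|^2. \tag{9}$$
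The points $x$ and $y$ are $\mathcal F_k$-measurable, and $\xi$ is independent of $\mathcal F_k$. Integrating over $\xi$ gives (3). ∎

### 3.2 Almost sure convergence

**Assumption 2.** Almost surely, $\sup_k\|x_k\|<\infty$ and $\sup_k\sigma(x_k)<\infty$.

**Theorem 6** (main theorem). *Under Assumptions 1 and 2, the sequences $(x_k)$ and $(v_k)$ of Algorithm 1 converge almost surely to the same minimizer of $f$ on $C$.*

*Proof.* By (1), $v_k=(x_{k+1}+\theta_kv_{k-1})/(1+\theta_k)$. Induction gives $\|v_k\|\le\max\{\|v_0\|,\sup_j\|x_j\|\}$. Now apply Lemmas 5 and 3. ∎

**Remark.** Zhang (2024) assumes $\theta_k\in[c,d]\subset(0,1)$ and $\sup_k\|x_k\|\le M$. The proof there also uses $\|g(x_k,\xi_k)\|^2\le M$, although this bound is not listed among the assumptions. These conditions imply Assumption 2, so Theorem 6 contains that result. Section 6.2 shows that the statement is false if no moment condition is imposed. Theorem 6 also allows random bounds and $c=0$, and it does not assume that a minimizer exists.

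**Assumption 3.** The function $f$ has a minimizer on $C$, and $\sigma(x)\le B(1+\|x\|)$ for a constant $B$ and all $x$.

**Theorem 7.** *Theorem 6 remains true with Assumption 3 in place of Assumption 2.*

*Proof.* Since $\mathbb Eg(x,\xi)\in\partial f(x)$, we have $\ell\le\sigma$. Apply Lemmas 5, 4 and 3 in turn. ∎

## 4 Application to the proximal Robbins–Monro method

> **Algorithm 2 (prox-RM).** Proceed as in Algorithm 1, with the update
> $$v_{k+1}=\arg\min_{v\in C}\Big\{\alpha_kF(v,\xi_{k+1})+\tfrac12\|v-x_{k+1}\|^2\Big\}.$$

**Theorem 8.** *Under Assumption 1 and either Assumption 2 or Assumption 3, the sequences $(x_k)$ and $(v_k)$ of Algorithm 2 converge almost surely to the same minimizer of $f$ on $C$.*

*Proof.* Use the abbreviations of Lemma 5, and let $p=v_{k+1}$. The subproblem is strongly convex, so for $y\in C$,
$$\|p-y\|^2\le\|x-y\|^2-2\alpha\big(F(p,\xi)-F(y,\xi)\big)-\|p-x\|^2. \tag{10}$$
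For any point $p$, the subgradient inequality at $x$ gives
$$2\alpha\big(F(x,\xi)-F(p,\xi)\big)\le2\alpha\|g(x,\xi)\|\,\|p-x\|\le\alpha^2\|g(x,\xi)\|^2+\|p-x\|^2. \tag{11}$$
Adding (10) and (11) gives (9). The proofs of Theorems 6 and 7 used the update rule only through (9). ∎

**Remark.** Zhang's versions of this theorem require nonincreasing or constant momentum, which is unnecessary here. They state no moment condition, but the example in Section 6.2 shows that one is needed.

## 5 Application to composite optimization

Let $C=\mathbb R^n$ and $F=G+H$, where $G(\cdot,\xi)$ and $H(\cdot,\xi)$ are finite and convex. Let $h(x,\xi)\in\partial_xH(x,\xi)$ be jointly measurable. As before, $g$ denotes a subgradient of $F$.

> **Algorithm 3 (prox-RM-ssgd).** Proceed as in Algorithm 1, with the update
> $$p_k=\arg\min_v\Big\{\alpha_kG(v,\xi_{k+1})+\tfrac12\|v-x_{k+1}\|^2\Big\},\qquad v_{k+1}=p_k-\alpha_kh(p_k,\xi_{k+1}).$$

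**Theorem 9.** *Suppose that Assumptions 1 and 2 hold and that $\sup_k\mathbb E_k\|h(p_k,\xi_{k+1})\|^2<\infty$ almost surely. Then the sequences $(x_k)$ and $(v_k)$ of Algorithm 3 converge almost surely to the same minimizer of $f$.*

*Proof.* Let $p=p_k$. Add (10) for the proximal step on $G$ to (9) for the subgradient step on $H$, which starts at $p$. This gives
$$\|v_{k+1}-y\|^2\le\|x-y\|^2-2\alpha\big(F(p,\xi)-F(y,\xi)\big)-\|p-x\|^2+\alpha^2\|h(p,\xi)\|^2.$$
Add (11) and integrate over $\xi$. The result is (3) with
$$\sigma_k^2=\sigma(x_{k+1})^2+\mathbb E_k\|h(p_k,\xi_{k+1})\|^2.$$
The sequence $(v_k)$ is bounded as in Theorem 6, so Lemma 3 applies. ∎

## 6 Examples

### 6.1 Least squares and least absolute deviations

Let $\xi$ be uniform on a finite set, let $C=\mathbb R^n$, and let $F(x,\xi)$ be $(a_\xi^\top x-b_\xi)^2$ or $|a_\xi^\top x-b_\xi|$. These are the first two test problems of Zhang (2024). Both have minimizers and subgradients of at most linear growth. By Theorems 7 and 8, Algorithms 1 and 2 converge almost surely for all parameters satisfying (2), with no assumption on the iterates.

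### 6.2 A problem with heavy-tailed noise

Let $C=[-1,1]$ and $F(x,\xi)=\xi x$, where $\xi$ is symmetric and $\mathbb P(|\xi|>t)=t^{-3/2}$ for $t\ge1$. Take $\alpha_k=k^{-2/3}$, $\theta_k=1/2$ and $v_0=v_1=0$. Assumption 1 holds, $|x_k|\le2$ for all $k$, and Algorithms 1 and 2 coincide.

The events $\{\alpha_k\xi_{k+1}>3\}$ are independent and have probabilities $3^{-3/2}/(2k)$. By the second Borel–Cantelli lemma, infinitely many of them occur almost surely, and each forces $v_{k+1}=-1$. By symmetry, $v_{k+1}=1$ infinitely often as well. So $(v_k)$ diverges almost surely, and bounded iterates alone do not imply convergence.

## 7 Conclusion

The delay in the analysis of Nesterov momentum comes from measuring distances at $v_k$. When they are measured at $w_k$, two instances of the one-step inequality give a first-order recursion for $\|w_k-z\|^2+\|v_k-v_{k-1}\|^2$. The classical Robbins–Siegmund theorem then yields almost sure convergence for the subgradient, proximal and composite methods alike.
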